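# Pruning Deep Networks at Initialization: The Limits of Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar and Giryes interpret pruning at initialization as sketching: a random weighted mask is drawn before training and applied to the trained weights. They bound its error for one linear layer and ask about deeper models. We determine the optimal error for linear networks of width $n$ and any fixed depth $L$ whose trained layers have bounded spectral norm. For small constant error, nonnegative masks need $\Theta(n^{2-1/L})$ weights, and data-free layerwise sampling attains this. Masks with negative values do polynomially better and need $\Theta(n^{2-1/\lceil 2L/3\rceil})$ weights. If the retained weights may be processed arbitrarily, the answer is $\tilde\Theta(n^{2-1/\lceil L/2\rceil})$. The three exponents are distinct for every $L\ge4$. Deterministic masks need a constant fraction of the weights, and so do all masks for ReLU networks.

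## 1 Introduction

Pruning at initialization selects the weights to keep before their trained values are known. The lottery ticket hypothesis [1] suggests that very sparse selections can succeed, and methods such as SNIP [2] and SynFlow [3] try to find them cheaply.

Bar and Giryes [4] connected this task to randomized matrix multiplication [5]. Their mask samples $s$ weights and rescales them. For a linear model with Gaussian data, they bound the squared error on the trained weights $w^\star$ by $c^2\|w^0\|_1^2/s$, where $c=\max_j|w^\star_j/w^0_j|$. They argue that masks can be chosen without data and should be randomized, and their analysis of linearized networks singles out a budget of order $\sqrt d$ out of $d$ weights. They prove no lower bound and leave deeper models open.

We ask how far this approach can go when all layers are masked together. We keep the ratio $c$ and require the trained layers to have bounded spectral norm. The table gives the order of the number of weights that is necessary and sufficient for a small constant error. It assumes an initialization with entries of order $n^{-1/2}$ and a spread-out input and readout.

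| Scheme | Depth $L$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| Deterministic selection | $n^2$ | $n^2$ | $n^2$ | $n^2$ |
| Random nonnegative mask | $n^{2-1/L}$ | $n^{3/2}$ | $n^{5/3}$ | $n^{7/4}$ |
| Random signed mask | $n^{2-1/\lceil 2L/3\rceil}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{5/3}$ |
| Random selection, any decoder (up to $\log^2n$) | $n^{2-1/\lceil L/2\rceil}$ | $n$ | $n^{3/2}$ | $n^{3/2}$ |
| Any mask, ReLU network, $L\ge2$ | $n^2$ | $n^2$ | $n^2$ | $n^2$ |

Thus no choice of scores, and no coordination between layers, improves the rate of the sampling scheme of [4] while the mask stays nonnegative. From depth three on, negative mask values do improve it. They allow the errors of neighboring layers to be combined by inclusion–exclusion.

Our contributions are (i) the optimal error of nonnegative masks; (ii) a signed mask with a better exponent, and a matching lower bound; (iii) the optimal exponent for arbitrary processing of the retained weights; and (iv) impossibility results for deterministic masks and for ReLU networks.

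## 2 Related Work

The closest work is [4], whose masks and error measure we adopt. Empirical studies find that methods for pruning at initialization make little use of their data [6] and fall short of pruning after training [7]. Kumar et al. [8] prove a barrier for robust interpolation in terms of the mutual information between mask and data. Pham et al. [9] study graphon limits of masks, and Ferré et al. [10] separate weight pruning from neuron pruning for strong lottery tickets. These works concern different objectives. We know of no earlier matching bounds for a mask applied to the unknown trained weights of a deep network.

Entrywise sampling is a standard tool for approximating matrices and their products [11], [12]. For longer products, Apers et al. [13] give guarantees in terms of Frobenius norms. These norms can be of order $\sqrt n$ per layer in our setting.

Exponents of the form $1-1/k$ also arise in the query complexity of $k$-fold Forrelation [14], [15]. There the unknown factors are diagonal and the dense factors are known. Here every dense factor is unknown and the entries are selected nonadaptively. Our Lemma 1 is the variance recursion of Bravyi et al. [14, Lemma 1], restated for general blocks.

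We use several other known ideas. The middle layer of our signed mask is a Boolean sum, as in Smolyak's sparse grids [16]. Our decoder adapts precision sampling [17]. The lower bound for decoders uses information percolation, due to Abbe and Boix-Adserà [18] and to Polyanskiy and Wu [19].

## 3 Sketching and Pruning Deep Linear Networks

**Notations.** We write $\odot$ for the entrywise product and $\|\cdot\|$ for the Euclidean or spectral norm. Absolute values and inequalities of matrices are entrywise. Logarithms are in base two, and $n\ge2$. For unit vectors $x,u\in\mathbb R^n$ and $n\times n$ matrices $W=(W_1,\dots,W_L)$, the network output is
$$f(W)=u^TW_L\cdots W_1x .$$
The neurons form layers $0,\dots,L$, and the entries of $W_l$ are the edges between layers $l-1$ and $l$. There are $d=Ln^2$ weights.

**Problem statement.** Fix an initialization $W^0$ and constants $c,B\ge1$. The trained weights lie in
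$$\mathcal W=\{W:\ |W_l|\le c|W_l^0|,\ \ \|W_l\|\le B\ \text{ for all }l\}.$$
The first constraint is the one in [4, Theorem 4.4]. The second keeps the output bounded, and agrees with the spectral scaling of feature learning [20]. Without it the output can be of order $n^{L/2}$.

A *scheme* sees $W^0,x,u$ and selects at most $s$ edges, at random and independently of $W$. It then outputs an estimate $\hat f$ using only the selected entries of $W$. Its risk is
$$\sup_{W\in\mathcal W}\mathbb E\,(\hat f-f(W))^2 .$$
We consider the infimum of the risk over three classes of schemes.

- $R_+(s)$: the output is $f(W\odot m)$ for a random mask $m\ge0$ with at most $s$ nonzero entries. This includes binary masks and the weighted masks of [4].
- $R_\pm(s)$: the same, with arbitrary real mask values.
- $R_{\rm dec}(s)$: the output is any function, called a decoder, of the selected entries and of the scheme's prior information and randomness.

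Clearly $R_{\rm dec}\le R_\pm\le R_+$. Masks may be biased and arbitrarily correlated across layers.

**Two parameters of the initialization.** Our upper bounds depend on
$$K=\max\Big\{1,\ c\sqrt n\max_{l,i,j}|W^0_l[i,j]|\Big\}.$$
For the lower bounds, apply $z\mapsto\min\{1,\sqrt n|z|\}$ to each entry of $x,u,W_l^0$. Call the results $\bar x,\bar u,\bar W_l$, and set
$$\mu=n^{-(L+1)}\,\bar u^T\bar W_L\cdots\bar W_1\bar x\in[0,1].$$
This is a truncated and normalized SynFlow objective.

Suppose the initial entries are independent copies of $\xi/\sqrt n$, for a fixed random variable $\xi\not\equiv0$. Then $\mu$ has mean $(\mathbb E\min\{1,|\xi|\})^L\|\bar x\|_1\|\bar u\|_1/n^2$. Its variance is at most $L/n^2$, since only paths that share an edge are correlated. So $\mu=\Omega(1)$ with high probability when $x$ and $u$ are, for example, normalized all-ones or Gaussian vectors. Uniform initialization has $K=O(1)$. Gaussian initialization has $K=O(\sqrt{\log n})$ with high probability.

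## 4 Optimal Pruning Approximation Error

All proofs are in the appendix. The rates have the form
$$\Phi_k(s)=\min\Big\{1,\ \frac1n\Big(\frac{n^2}{s}\Big)^k\Big\},$$
which starts to decrease at $s=n^{2-1/k}$.

We build the schemes from blocks of layers. A random, possibly nonlinear, map $\hat T:\mathbb R^n\to\mathbb R^n$ is *$\lambda$-accurate* for a matrix $T$ if, for all fixed $a,b$,
$$\mathbb E\,\hat T(a)=Ta,\qquad \operatorname{Var}\big(b^T\hat T(a)\big)\le\frac\lambda n\|a\|^2\|b\|^2 .$$

**Lemma 1** (after [14])**.** *Let $\hat T_1,\dots,\hat T_k$ be independent, where $\hat T_j$ is $\lambda_j$-accurate for $T_j$ and $\|T_j\|\le1$. Then $\hat T_k\circ\dots\circ\hat T_1$ is $\big(\prod_j(1+\lambda_j)-1\big)$-accurate for $T_k\cdots T_1$.*

Sampling $rn$ entries of one layer costs a factor of order $n/r$, so three independently sampled layers cost $(n/r)^3$. The following mask costs only $(n/r)^2$. An *$r$-sampler* is a vector $(n/r)\mathbf 1_H$, where $H\subseteq[n]$ is a uniformly random set of size $r$.

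> **Algorithm 1: Signed mask for three consecutive layers.**
>
> **Input:** an integer $1\le r\le n$.
>
> 1. Draw independent $r$-samplers $h,h'$, with supports $H,H'$.
> 2. Set $m_2[j,i]=h'_j+h_i-h'_jh_i$.
> 3. Let row $i$ of $m_1$ be all ones if $i\in H$, and a fresh $r$-sampler otherwise.
> 4. Let column $j$ of $m_3$ be all ones if $j\in H'$, and a fresh $r$-sampler otherwise.
>
> **Output:** $(m_1,m_2,m_3)$.

The middle layer has no edge between a neuron outside $H$ and a neuron outside $H'$. Hence the sampling errors of the first and third layers never multiply. For $r<n/2$ the values on $H'\times H$ are negative, and they remove the double counting.

**Lemma 2.** *Consider consecutive layers with $\|W_l\|\le1$ and $|W_l|\le c|W^0_l|$, and an integer $1\le r\le n$.*

*(a) One layer has a nonnegative mask with at most $rn$ entries that is $K^2(n/r)$-accurate.*

*(b) For three layers, Algorithm 1 keeps at most $6rn$ entries and is $3K^2(n/r)^2$-accurate.*

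*(c) Two layers have a decoder that is $80K^4(n/r)$-accurate. It selects $O(rn\log^2n)$ entries, except with probability at most $4/r$.*

*In each case the selection is independent of $W$ and of the input to the block.*

Combining the blocks gives the upper bounds.

**Theorem 3.** *There is $C=C(L,B)$ such that, for $1\le s\le n^2$,*
$$R_+(s)\le CK^{2L}\Phi_L(s),\qquad R_\pm(s)\le CK^{2L}\Phi_{\lceil 2L/3\rceil}(s),$$
$$R_{\rm dec}(s)\le CK^{2L}\Phi_{\lceil L/2\rceil}(s/\log^2n).$$
*The masks and selected edges do not depend on $x$ or $u$.*

The same bounds therefore hold for the average error over any dataset of unit vectors. One might expect longer blocks to give further savings. Our main result shows that they do not.

**Theorem 4.** *For every $L\ge1$ and $\mu_0>0$ there are $q_0,\varepsilon_0>0$ with the following property. For every $W^0,x,u$ with $\mu\ge\mu_0$, and every $1\le s\le q_0n^2$,*
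$$R_+(s)\ge\varepsilon_0\Phi_L(s),\qquad R_\pm(s)\ge\varepsilon_0\Phi_{\lceil 2L/3\rceil}(s),\qquad R_{\rm dec}(s)\ge\varepsilon_0\Phi_{\lceil L/2\rceil}(s).$$

For bounded $K$, this determines both mask errors up to constants throughout the stated range. For Gaussian initialization the bounds match up to logarithmic factors.

The mask exponents come from the following mechanism. Trained weights can route the entire signal through one neuron. An accurate mask must therefore represent typical neurons, and these have few retained edges. For a nonnegative mask, a union bound imposes this in every layer at once. For a signed mask we impose it jointly on layers that are not adjacent, and every third layer gives the tight bound.

The lower bounds do not require large changes during training.

**Corollary 5.** *For $\delta>0$, replace $\mathcal W$ by the set of $W$ with $|W_l-W_l^0|\le\delta|W^0_l|$ and $\|W_l-W_l^0\|\le\delta$ for all $l$. Then Theorem 4 holds with $\varepsilon_0$ replaced by $(\delta/2)^{2L}\varepsilon_0$.*

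## 5 Consequences for Existing Pruning Methods

### 5.1 Randomized scores

The mask in Lemma 2(a) is the sampling algorithm of [4], [5], with probabilities proportional to $|W^0_l|$. By Theorem 4, sampling from SNIP, SynFlow or any other scores cannot improve its rate. This holds even when the method knows the input on which it will be evaluated, which supports the data independence proposed in [4].

A budget of order $\sqrt d$ suffices at depth one. At every larger depth it is polynomially too small for all masks.

### 5.2 Thresholded scores

Thresholding fixed scores selects a fixed set of edges. No rescaling or decoding can compensate for this.

**Proposition 6.** *A scheme that selects a nonrandom set of $s\le\mu n^2$ edges has risk at least $(\mu-s/n^2)^2/4$.*

In this model, randomizing a nonnegative mask therefore saves a factor of order $n^{1/L}$ in the number of weights, and no more.

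## 6 ReLU Network Pruning

Linear models are often used as a guide to nonlinear ones. For the present guarantee, the polynomial savings do not carry over. Let $\varphi(t)=\max\{t,0\}$ and
$$f_\varphi(W)=u^TW_L\,\varphi\big(W_{L-1}\cdots\varphi(W_1x)\big).$$

**Theorem 7.** *Let $L\ge2$. Every random real mask $m$ that is independent of $W$ and has at most $2^{-14}\mu^4n^2$ nonzero entries satisfies*
$$\sup_{W\in\mathcal W}\mathbb E\big(f_\varphi(W\odot m)-f_\varphi(W)\big)^2\ge2^{-16}\mu^2 .$$

Sampling noise smooths the kink of the ReLU. On the weights used in the proof, a sparse masked network responds almost linearly to a perturbation that the dense network rectifies.

## 7 Conclusion and Future Work

We determined the exponents that govern sketching at initialization in deep linear networks. Layerwise sampling is optimal among nonnegative masks. Signed masks and general decoders improve on it by polynomial factors, and we proved that these factors are optimal.

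**Limitation.** As in [4], the mask is applied to weights trained independently of it. Our results do not cover retraining the sparse network on labels. The lower bounds concern one input and the worst trained weights in $\mathcal W$, and we do not claim that a particular optimizer reaches those weights. The depth is fixed and the constants are not optimized. It remains open to remove the factor $\log^2n$ for decoders, and to treat general linear measurements of the weights.

## Appendix: Auxiliary Lemmas and Proofs

Throughout, $q=s/n^2$ and $\gamma=1/8$. We use two published results.

**Information percolation** [18, Proposition 3.2 and Theorem 6.1]. Put independent uniform signs $\sigma_v$ on the vertices of a finite graph. Given these, let the edges $e=\{v,w\}$ carry independent signs $Y_e$ with means $\delta_e\sigma_v\sigma_w$, where $\delta_e\in[0,1]$. Then, for any two vertices $v,w$, the quantity $\mathbb E\big[\mathbb E(\sigma_v\sigma_w\mid Y)^2\big]$ is at most the probability that $v$ and $w$ are connected when each edge $e$ is kept independently with probability $\delta_e^2$.

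**Cube slicing** [21]. If the $\xi_j$ are independent and uniform on $[-1,1]$ and $v\ne0$, the density of $\sum_jv_j\xi_j$ is at most $1/(\sqrt2\|v\|)$.

The next lemma is standard.

**Lemma 8.** *Let $G$ be an $n\times n$ matrix with independent centered entries, each confined to an interval of length at most $2$. Then $\Pr(\|G\|>7\sqrt n)\le e^{-n}$.*

*Proof.* Take a $1/4$-net of the unit sphere with at most $9^n$ points. Then $\|G\|\le2\max y^TGz$ over pairs of net points. Hoeffding's inequality bounds the probability by $81^ne^{-49n/8}\le e^{-n}$. ∎

For a path $\pi=(\pi_0,\dots,\pi_L)\in[n]^{L+1}$ and matrices $Z=(Z_1,\dots,Z_L)$, write $Z(\pi)=\prod_lZ_l[\pi_l,\pi_{l-1}]$. Put
$$\omega(\pi)=\bar u_{\pi_L}\bar W(\pi)\bar x_{\pi_0}\in[0,1].$$
With $\langle\cdot\rangle$ denoting the average over all paths, $\mu=\langle\omega\rangle$.

Define weights $W^Z$ as follows. Start with the matrices $\bar W_l\odot Z_l$. Multiply column $j$ of the first by $\bar x_j/(\sqrt n\,x_j)$ and row $i$ of the last by $\bar u_i/(\sqrt n\,u_i)$, where $0/0=0$. Call $Z$ a *test* if $|Z_l|\le n^{-1/2}$ and $\|\bar W_l\odot Z_l\|\le1$ for all $l$.

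**Lemma 9.** *For all $Z$ and $m$,*
$$f(W^Z\odot m)=\frac1n\sum_\pi\omega(\pi)Z(\pi)m(\pi).\tag{1}$$
*If $Z$ is a test, then $W^Z\in\mathcal W$, even for $c=B=1$.*

*Proof.* Expanding the product gives (1). The row and column factors have magnitude at most one, and $\bar W_l/\sqrt n\le|W_l^0|$. ∎

If $|Z_l|\le1/n$, then $Z_l$ meets the test conditions because its Frobenius norm is at most one. The same holds if $|Z_l|\le n^{-1/2}$ and $Z_l$ is supported on one row or one column.

### A.1 Proof of Lemma 1

Fix unit vectors $a_0,b$. Let $a_j=\hat T_j(a_{j-1})$ and $e_j=a_j-T_ja_{j-1}$. Given the earlier maps, $e_j$ is centered and has covariance at most $(\lambda_j/n)\|a_{j-1}\|^2I$. Hence
$$\mathbb E\|a_j\|^2\le(1+\lambda_j)\,\mathbb E\|a_{j-1}\|^2 .$$
The final error in direction $b$ is $\sum_jb^TT_k\cdots T_{j+1}e_j$, a sum of martingale differences. It is centered, and its variance is at most
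$$\frac1n\sum_j\lambda_j\prod_{i<j}(1+\lambda_i)=\frac1n\Big(\prod_j(1+\lambda_j)-1\Big).\qquad∎$$

### A.2 Proof of Lemma 2

Number the layers of the block from one, and let $a,b$ be unit vectors.

**(a)** We may assume $W^0_1\neq0$. Draw $rn$ edges independently with probabilities $p_{ij}\propto|W_1^0[i,j]|$. Each draw adds $1/(rnp_{ij})$ to the corresponding mask entry. The masked layer is unbiased. Whenever $p_{ij}>0$,
$$W_1[i,j]^2/p_{ij}\le c^2n^2\max|W_1^0|^2\le K^2n .$$
The variance is therefore at most $\frac1{rn}\sum_{ij}b_i^2a_j^2K^2n=K^2/r$.

**(b)** Each of the three masks has at most $2rn$ nonzero entries. An $r$-sampler has mean $\mathbf 1$ and covariance at most $(n/r)I$. Let $g=h-\mathbf 1$ and $g'=h'-\mathbf 1$, and write $D_z=\operatorname{diag}(z)$. Then
$$Q:=W_2\odot m_2=W_2-D_{g'}W_2D_g .$$
Put $\alpha=W_1a$ and $\beta=W_3^Tb$. Both have norm at most one. Write
$$(W_1\odot m_1)a=\alpha+\xi,\qquad(W_3\odot m_3)^Tb=\beta+\zeta .$$
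Given $H,H'$, all coordinates of $\xi$ and $\zeta$ are independent and centered, with variance at most $(n/r)(K^2/n)=K^2/r$.

The vector $\xi$ vanishes on $H$, and $\zeta$ vanishes on $H'$. Also $Q[j,i]=0$ when $i\notin H$ and $j\notin H'$. Thus $\zeta^TQ\xi=0$, and the error equals
$$-\,g'^TD_\beta W_2D_\alpha g+\beta^TQ\xi+\zeta^TQ\alpha .$$
These three terms are centered and uncorrelated. The first has variance at most
$$(n/r)^2\|D_\beta W_2D_\alpha\|_F^2\le K^2n/r^2 .$$
On the columns outside $H$, the matrix $Q$ agrees with $D_{h'}W_2$. So the second term has variance at most
$$(K^2/r)\,\mathbb E\|W_2^TD_{h'}\beta\|^2\le(K^2/r)(n/r).$$
The third term is symmetric to the second. The total is at most $3K^2n/r^2$.

**(c)** We define the map on unit vectors $a$ and extend it by positive homogeneity. Let $\alpha=W_1a$ and $\beta=W_2^Tb$.

*Probes.* A probe of size $t$ at the middle neuron $i$ draws $t$ independent uniform indices $j$. A row probe returns $\frac nt\sum W_1[i,j]a_j$. A column probe returns the vector $\frac nt\sum W_2[j,i]\mathbf e_j$. A row probe has mean $\alpha_i$, and the inner product of a column probe with $b$ has mean $\beta_i$. Both variances are at most $K^2/t$.

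Let $J=\lceil\log(n/r)\rceil$. For $0\le\nu\le J$ put $t_\nu=2^\nu r$ and $\delta_\nu=2K/\sqrt{t_\nu}$. For each $i$ and $\nu$, independently take:

- a row probe $A_{i\nu}$ and a column probe $V_{i\nu}$, both of size $t_\nu$;
- the median $P_{i\nu}$ of $N$ further row probes of size $t_\nu$.

By the Chebyshev and Hoeffding inequalities, some odd $N=O(\log n)$ ensures
$$\Pr(|P_{i\nu}-\alpha_i|>\delta_\nu)\le1/n.\tag{2}$$

*Selection.* Draw independent levels $\Lambda_i\in\{0,\dots,J\}$ with $\Pr(\Lambda_i\ge\nu)=2^{-\nu}$. Select the entries used by the probes with $\nu\le\Lambda_i$. This set depends on neither $a$ nor $W$, and its size is at most $2(N+2)r\sum_i2^{\Lambda_i}$.

We have $\mathbb E2^{\Lambda_i}\le J+1$ and $\mathbb E4^{\Lambda_i}\le2^{J+1}\le4n/r$. By Chebyshev's inequality, $\sum_i2^{\Lambda_i}\le n(J+2)$ except with probability at most $4/r$. This gives the size bound.

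*Decoding.* Let $\tau_i$ be the first $\nu<J$ with $|P_{i\nu}|>2\delta_\nu$, and let $\tau_i=J$ if there is none. Output
$$\hat T(a)=\sum_i2^{\tau_i}\,\mathbf 1[\Lambda_i\ge\tau_i]\,A_{i\tau_i}V_{i\tau_i}.$$
This can be computed from the selected entries. Conditioning on the medians shows that its mean is $W_2W_1a$.

The summands are independent. In direction $b$, the $i$th has variance at most
$$\mathbb E\Big[2^{\tau_i}\Big(\alpha_i^2+\frac{K^2}{t_{\tau_i}}\Big)\Big(\beta_i^2+\frac{K^2}{t_{\tau_i}}\Big)\Big]-\alpha_i^2\beta_i^2
=\alpha_i^2\beta_i^2\,\mathbb E(2^{\tau_i}-1)+\frac{K^2(\alpha_i^2+\beta_i^2)}r+\frac{K^4}r\,\mathbb E\frac1{t_{\tau_i}}.\tag{3}$$

First, $\mathbb E(2^{\tau_i}-1)=\sum_{\nu<J}2^\nu\Pr(\tau_i>\nu)$. At levels with $|\alpha_i|\le3\delta_\nu$ we have $\alpha_i^22^\nu\le36K^2/r$. These terms are geometric and sum to at most $72K^2/r$. At all other levels, (2) gives $\Pr(\tau_i>\nu)\le1/n$. Since $|\alpha_i|\le1$ and $2^J\le2n/r$,
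$$\alpha_i^2\,\mathbb E(2^{\tau_i}-1)\le74K^2/r .$$

Next we bound $\mathbb E(1/t_{\tau_i})$. At levels with $|\alpha_i|>\delta_\nu$ we have $1/t_\nu\le\alpha_i^2/(4K^2)$. Stopping at a level $\nu<J$ with $|\alpha_i|\le\delta_\nu$ has probability at most $1/n$, by (2). Finally, $1/t_J\le1/n$ and $\sum_\nu1/t_\nu\le2$. Hence
$$\mathbb E(1/t_{\tau_i})\le\alpha_i^2/(4K^2)+3/n .$$
Summing (3) over $i$ and using $\|\alpha\|,\|\beta\|\le1\le K$ gives a variance of at most $80K^4/r$. ∎

### A.3 Proof of Theorem 3

Divide each trained layer by $B$, at the cost of a factor $B^{2L}$ in the risk. Partition the layers into independently sampled blocks, as follows.

| Scheme | Blocks | Total power $k$ of $n/r$ |
|---|---|---|
| Nonnegative | single layers | $L$ |
| Signed | triples, and at most two single layers | $\lceil2L/3\rceil$ |
| Decoder | pairs, and at most one single layer | $\lceil L/2\rceil$ |

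Lemmas 1 and 2 bound the risk by $O_L\big(K^{2L}(n/r)^k/n\big)$.

Let $s'=s$ for masks and $s'=s/\log^2n$ for the decoder. Take $r=\lfloor s'/(C_1n)\rfloor$, with $C_1=C_1(L)$ large enough that the size bounds of Lemma 2 add up to at most $s$. If a decoder block exceeds its size bound, select nothing and output zero. This adds at most $2L/r\le2L(n/r)^k/n$ to the risk.

If $r\ge1$, then $n/r\le2C_1n^2/s'$, which gives the second term in $\Phi_k(s')$. The empty mask has risk at most one, which gives the first term. It also covers $r=0$, where $\Phi_k(s')\ge1/C_1$. ∎

### A.4 Proof of Theorem 4 for masks

Let the mask $m$ have risk $R$, and put $\eta=\mu/(4L)$. We may assume $\sqrt R\le\eta$, since otherwise the claim holds. For a set of paths $\Omega$, define
$$M(\Omega)=\langle\omega\,m\,\mathbf 1_\Omega\rangle,\qquad M^\circ(\Omega)=\langle\omega\,\mathbf 1_\Omega\rangle .$$

**Step 1: the path weights have a small second moment.** By Lemma 8, there are sign matrices $S_l$ with $\|\bar W_l\odot S_l\|\le7\sqrt n$. Let $Z_l=\gamma n^{-1/2}D_lS_lD'_l$, where all $D_l,D'_l$ are independent uniformly random diagonal sign matrices. Every outcome is a test, and
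$$\mathbb E\,Z(\pi)Z(\pi')=\gamma^{2L}n^{-L}\,\mathbf 1[\pi=\pi'] .$$
By (1), $R\ge\gamma^{2L}n^{-1}\mathbb E\langle\omega^2(m-1)^2\rangle$. Hence
$$\mathbb E\langle\omega^2m^2\rangle\le2+2\cdot64^LnR.\tag{4}$$

**Step 2: the mask preserves marginals on nonadjacent layers.** Let $U\subseteq\{1,\dots,L-1\}$ contain no two consecutive integers, and fix $i\in[n]^U$. For $l\in U$, let $Z_l$ equal $n^{-1/2}$ on row $i_l$ and let $Z_{l+1}$ equal $n^{-1/2}$ on column $i_l$, with zeros elsewhere. Let all entries of the remaining matrices be $1/n$. This is a test, and
$$Z(\pi)=n^{|U|-L}\,\mathbf 1[\pi_U=i].$$
By (1), the error on this test is the average of $\omega(m-1)$ over the paths with $\pi_U=i$.

Let $\Delta_U$ be the absolute value of this error, averaged over $i$. Then $\mathbb E\Delta_U\le\sqrt R\le\eta$. For each realization of $m$, and every set $\Omega$ whose membership is determined by $\pi_U$,
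$$|M(\Omega)-M^\circ(\Omega)|\le\Delta_U.\tag{5}$$
In particular, $\Omega$ may depend on $m$.

**Step 3: a small set of paths carries constant mass.** Call a neuron a *hub* if it meets more than $s/(\eta n)$ retained edges. Each layer has at most $\eta n$ hubs. Call a path *retained* if $m(\pi)\neq0$. We construct a set $\Omega$ such that
$$\mathbb E\,M(\Omega)\ge\mu/2,\qquad \#\{\text{retained paths in }\Omega\}\le(q/\eta)^kn^{L+1},\tag{6}$$
where $k$ is the claimed exponent.

*Nonnegative masks, $k=L$.* Let $\Omega$ consist of the paths with no hub in layers $1,\dots,L-1$. Since $M$ is a nonnegative measure, a union bound and (5) give
$$M(\Omega)\ge\mu-\Delta_\emptyset-\sum_{l=1}^{L-1}\big(\eta+\Delta_{\{l\}}\big).$$
The expectation is at least $\mu-2L\eta=\mu/2$. A retained path in $\Omega$ has at most $s$ choices for its first edge and at most $s/(\eta n)$ for each later edge. This proves (6).

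*Signed masks, $k=\lceil2L/3\rceil$.* Split the neuron layers into consecutive triples $\{0,1,2\},\{3,4,5\},\dots$, leaving at most two layers over. Let $U$ be the set of centers of the complete triples. Let $\Omega$ consist of the paths with no hub in the layers of $U$. By (5),
$$M(\Omega)\ge M^\circ(\Omega)-\Delta_U\ge\mu-L\eta-\Delta_U ,$$
so the expectation is at least $\mu/2$.

Within one triple, at most $n(s/(\eta n))^2=(q/\eta)^2n^3$ retained two-edge paths have a center that is not a hub. A leftover pair of layers allows at most $qn^2$ choices, and a single leftover layer allows $n$. The total exponent is
$$2\lfloor(L+1)/3\rfloor+\mathbf 1[L\equiv1\bmod3]=\lceil2L/3\rceil ,$$
which proves (6).

**Step 4: conclusion.** By the Jensen and Cauchy–Schwarz inequalities, (6) and (4) give
$$\mu^2/4\le\mathbb E\,M(\Omega)^2\le(q/\eta)^k\,\big(2+2\cdot64^LnR\big).$$
If $q\le\eta\mu^2/16$, then $2(q/\eta)^k\le\mu^2/8$, and therefore
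$$R\ge\frac{\mu^2\eta^k}{16\cdot64^L}\cdot\frac{q^{-k}}n .\qquad∎$$

### A.5 Proof of Theorem 4 for decoders

Let the scheme have risk $R$, and assume $q\le1/4$. Put $k=\lceil L/2\rceil$ and define $\theta>0$ by
$$\theta^2=\min\Big\{1,\ \frac1{8n(2q)^k}\Big\}.$$
Set $\theta_1=\theta$, and $\theta_l=1$ for $l>1$.

**Step 1: a hidden sign controls the output.** Give all neurons of layer $0$ a common sign $\sigma_{\rm in}$, and all neurons of layer $L$ a common sign $\sigma_{\rm out}$. Give every other neuron its own sign. All these signs are independent and uniform.

Given the signs, let the entries of $Y_1,\dots,Y_L$ be independent signs. The entry of $Y_l$ joining neurons $v,w$ has mean $\theta_l\sigma_v\sigma_w/\sqrt n$. Put $Z_l=\gamma Y_l/\sqrt n$.

The conditional mean of $\bar W_l\odot Z_l$ has norm at most $\gamma$. By Lemma 8, its centered part has norm at most $7\gamma$, except with probability $e^{-n}$. So $Z$ is a test with probability at least $1-Le^{-n}$.

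Let $\rho=\sigma_{\rm in}\sigma_{\rm out}$ and $\kappa=\gamma^L\mu\theta$. The interior signs cancel along each path, so (1) gives
$$\mathbb E\big(f(W^Z)\mid\sigma\big)=\kappa\rho .$$
Given $\sigma$, the entries of $W^Z$ are independent with variance at most $1/n$. Each layer is thus $1$-accurate for its mean, and Lemma 1 bounds the conditional variance of $f(W^Z)$ by $2^L/n$.

Extend the decoder arbitrarily outside $\mathcal W$. If $\hat f$ does not have sign $\rho$, then $|\hat f-f(W^Z)|$ or $|f(W^Z)-\kappa\rho|$ is at least $\kappa/2$. Therefore
$$\Pr(\operatorname{sign}\hat f\ne\rho)\le Le^{-n}+\frac{4\cdot2^L}{n\kappa^2}+\frac{4R}{\kappa^2}.\tag{7}$$

**Step 2: the selected entries do not reveal the sign.** Condition on the scheme's randomness, which fixes the selected edges. Add two vertices, "in" and "out", joined by noiseless edges to all neurons of layers $0$ and $L$ respectively. Consider the information percolation model on this graph, with $\delta_e=\theta_l/\sqrt n$ on the selected edges of $W_l$.

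In that model, multiply the observation on each selected edge by the noiseless observations at its endpoints in layers $0$ and $L$. The results have the same joint law with $\rho$ as our selected entries of $Y$. By conditional Jensen, the percolation bound applies to our observations too.

A connection from "in" to "out" contains a self-avoiding path of selected edges from layer $0$ to layer $L$. Its length $t$ lies in $\{L,L+2,\dots\}$. It uses an edge of $W_1$, so it survives with probability at most $\theta^2n^{-t}$.

Such a path is determined by its odd-numbered edges and their orientations, together with its last vertex when $t$ is even. In both cases there are at most $n^{t+1}(2q)^{\lceil t/2\rceil}$ paths of length $t$. Hence
$$\mathbb E\big[\mathbb E(\rho\mid\text{selected entries})^2\big]\le\frac{n\theta^2(2q)^k}{1-2q}\le\frac14 .$$
It follows that every guess of $\rho$ is wrong with probability at least $1/4$.

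**Step 3: conclusion.** Since $1\le s\le q_0n^2$, we have $n\ge q_0^{-1/2}$ and $n\theta^2\ge\min\{q_0^{-1/2},1/(16q_0)\}$. Choose $q_0=q_0(L,\mu_0)$ so small that the first two terms of (7) sum to at most $1/8$. Then
$$R\ge\frac{\kappa^2}{32}\ge\frac{\gamma^{2L}\mu^2}{256\cdot2^k}\,\Phi_k(s).\qquad∎$$

### A.6 Proof of Corollary 5

Let $V$ belong to $\mathcal W$ with $c=B=1$. By multilinearity,
$$\delta^Lf(V)=\sum_{e\in\{0,1\}^L}(-1)^{L-|e|}f\big((W_l^0+e_l\delta V_l)_{l\le L}\big).$$
All arguments on the right lie in the new class. The identity remains true after applying a mask. A decoder can also be run at all $2^L$ arguments using only the selected entries of $V$.

By Minkowski's inequality, risk $R$ on the new class thus gives a scheme of the same type with risk at most $(2/\delta)^{2L}R$ on $\mathcal W$. Apply Theorem 4. ∎

### A.7 Proof of Proposition 6

Let $Z$ equal zero on the selected edges and $1/n$ elsewhere. This is a test, and the scheme cannot distinguish $W^Z$ from $0$. At most a fraction $q$ of the paths use a selected edge, so (1) gives $f(W^Z)\ge\mu-q$. Since $f(0)=0$, the risk at one of these two points is at least $(\mu-q)^2/4$. ∎

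### A.8 Proof of Theorem 7

Let $R$ be the risk and $s$ the budget. We may assume $R\le1$ and $\mu>0$. Let $A_l=\bar W_l$, except that the columns of $A_1$ are multiplied by $\bar x$ and the rows of $A_L$ by $\bar u$. Then $f_\varphi(W^Z\odot m)$ is the output of the ReLU network with layers $A_l\odot Z_l\odot m_l$, and with input and readout both equal to $\mathbf 1/\sqrt n$.

In all tests below, every entry of $Z_l$ is $1/n$ for $l\le L-2$. Let $y/\sqrt n$ be the input to the $(L-1)$th matrix of the masked network. Define
$$v_{ij}=A_{L-1}[i,j]\,m_{L-1}[i,j]\,y_j,\qquad\alpha_i=\frac1n\sum_jv_{ij},\qquad\beta_i=\frac1n\sum_jA_L[j,i]\,m_L[j,i].$$
A superscript $\circ$ denotes the same quantities for the unmasked network. These lie in $[0,1]$ and satisfy $\frac1n\sum_i\alpha_i^\circ\beta_i^\circ=\mu$.

**Step 1: single-neuron tests.** Let $Z_{L-1}$ equal $\pm n^{-1/2}$ on row $i$, and let $Z_L$ equal $n^{-1/2}$ on column $i$, with zeros elsewhere. The masked outputs are $\beta_i\varphi(\pm\alpha_i)$. The unmasked outputs are $\alpha_i^\circ\beta_i^\circ\le1$ and $0$. Adding the two second moments gives
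$$\mathbb E\,\alpha_i^2\beta_i^2\le(1+\sqrt R)^2+R\le5.\tag{8}$$

**Step 2: a second difference.** Let $\tau=\mu/4$, and let the $\xi_{ij}$ be independent and uniform on $[-1,1]$. For $\theta\in\{-1,0,1\}$ take
$$Z_{L-1}[i,j]=\gamma\Big(\frac{\tau\xi_{ij}}{\sqrt n}+\frac\theta n\Big),\qquad Z_L[i,j]=\frac1n .$$
By Lemma 8, all three choices are tests on an event $\mathcal G$ that depends only on $\xi$ and has probability at least $1/2$.

Put $N_i=n^{-1/2}\sum_jv_{ij}\xi_{ij}$. The masked output is
$$F(\theta)=\frac\gamma n\sum_i\beta_i\,\varphi(\tau N_i+\theta\alpha_i),$$
and its second difference is
$$D:=F(1)+F(-1)-2F(0)=\frac\gamma n\sum_i\beta_i\,\varphi\big(|\alpha_i|-\tau|N_i|\big).$$
The risk bound implies $\mathbb E[\mathbf 1_{\mathcal G}|D-D^\circ|]\le4\sqrt R$. Since $\mathbb E|N_i^\circ|\le1$,
$$\mathbb E[\mathbf 1_{\mathcal G}D^\circ]\ge\gamma(\mu/2-\tau)=\gamma\mu/4.\tag{9}$$

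**Step 3: sparsity makes the second difference small.** Let $s_i$ be the number of nonzero entries in row $i$ of $m_{L-1}$, and let $v_i=(v_{ij})_j$. Then $|\alpha_i|\le\sqrt{s_i}\,\|v_i\|/n$. When $\alpha_i\ne0$, cube slicing gives
$$\Pr\big(\tau|N_i|\le|\alpha_i|\ \big|\ m\big)\le\frac{2|\alpha_i|}\tau\cdot\frac{\sqrt n}{\sqrt2\,\|v_i\|}\le\frac1\tau\sqrt{\frac{2s_i}n}.$$
By Cauchy–Schwarz, (8) and $\sum_is_i\le s$,
$$\mathbb E|D|\le\frac\gamma{\tau n}\sum_i\mathbb E\Big[|\alpha_i\beta_i|\sqrt{2s_i/n}\Big]\le\frac{\gamma\sqrt{10q}}\tau .$$
For $q\le2^{-14}\mu^4$ this is at most $\gamma\mu/8$. Comparing with (9) gives $4\sqrt R\ge\gamma\mu/8$, that is, $R\ge2^{-16}\mu^2$. ∎
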